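# A Direct Proof of the Oracle Property of Broken Adaptive Ridge Cox Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The broken adaptive ridge estimator for Cox's model is the limit of a sequence of reweighted ridge fits. This paper gives a short proof of its oracle property in diverging dimension. We construct the limit in advance and show, by completing a square, that each fit at least halves the distance to it. Convergence, sparsity and the identity of the limit all follow from this one inequality. The penalty need only exceed a constant multiple of the logarithm of the dimension, whereas the original proof needs it to dominate the dimension itself. An example shows that a logarithmic lower bound, missing from the original statement, cannot be omitted.

*Keywords:* Broken adaptive ridge; Contraction; Diverging dimension; Oracle property; Partial likelihood.

## 1. Introduction

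Registries and health records supply survival data with many subjects and many candidate covariates, few of which matter. For such data Kawaguchi, Suchard, Liu and Li (2017), hereafter KSLL, proposed Cox broken adaptive ridge (CoxBAR) regression, which selects variables using only a ridge solver. Their main theorem says that CoxBAR removes the null covariates and estimates the other coefficients as well as if the true model were known. The estimator is the limit of an iteration, so a proof must control the whole sequence of fits.

Reweighted quadratic penalties were used for sparse reconstruction by Gorodnitsky and Rao (1997) and for variable selection by Frommlet and Nuel (2016). Oracle theorems for the limit are due to KSLL and, in the linear model, Dai et al. (2018). Extensions include Sun et al. (2022) and Seon et al. (2026). Ho and Masuda (2024) study a fixed number of iterations. Cubadda et al. (2026) derive error bounds for autoregressions from the fixed-point equations, with a penalty logarithmic in the dimension.

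KSLL analyze the iteration in three stages. They first partition the inverse Hessian to show that the null coordinates shrink on an invariant region. They then introduce a second iteration on the true submodel and show by implicit differentiation that it is a contraction. Finally, they couple the two iterations through a perturbed recursion.

We replace all three stages by one coordinatewise inequality, Lemma A.1. What remains concerns the unpenalized partial likelihood, and we prove that too, including a substitute for the Hessian estimate that KSLL import from Cai et al. (2005).

Several ingredients are borrowed. Fan et al. (2014) analyze reweighted $L_1$ penalties by constructing an oracle solution first and bounding its gradient in the maximum norm. Daubechies et al. (2010) test the optimality condition of a reweighted least squares step against its error. Our target minimizes a logarithmically penalized criterion, for which the CoxBAR step is the local quadratic approximation of Fan and Li (2001). Localization by convexity (Hjort and Pollard, 1993) and the use of exponential martingales for limit theorems (Jacod and Shiryaev, 2003) are classical.

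Section 2 defines the estimator, states the theorem and explains the corrections that the original statement requires. Section 3 is a brief discussion. The proofs are in Appendix A.

## 2. Methodology

### 2.1. The estimator

The data are $n$ independent and identically distributed right-censored observations on $[0,1]$. Subject $i$ has at-risk indicator $Y_i$, event counting process $N_i\le 1$, and predictable covariates $x_i(t)\in\mathbb R^{p_n}$. Under Cox's model, $M_i=N_i-\Lambda_i$ is a martingale, where
$$d\Lambda_i(t)=Y_i(t)e^{\beta_0^Tx_i(t)}h_0(t)\,dt .$$
We write $\bar N,\bar\Lambda,\bar M$ for the sums over subjects. The support of $\beta_0$ is $\mathcal A=\{1,\dots,q_n\}$. The log-partial likelihood is
$$l_n(\beta)=\sum_i\int_0^1\beta^Tx_i\,dN_i-\int_0^1\ln\Big\{\sum_iY_ie^{\beta^Tx_i}\Big\}\,d\bar N .$$
Put
$$\hat\beta^{(0)}=\arg\min_\theta\Big\{-2l_n(\theta)+\xi_n\sum_j\theta_j^2\Big\},\qquad
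g(\beta)=\arg\min_\theta\Big\{-2l_n(\theta)+\lambda_n\sum_j\frac{\theta_j^2}{\beta_j^2}\Big\}.$$
As in KSLL, $\theta_j$ is held at zero when $\beta_j=0$. Both criteria are strongly convex, so the minimizers exist and are unique. The CoxBAR estimator is $\hat\beta=\lim_k\hat\beta^{(k)}$, where $\hat\beta^{(k)}=g(\hat\beta^{(k-1)})$.

### 2.2. Oracle properties

Let $\|\cdot\|$ be the Euclidean or spectral norm, and $B(\gamma,r)$ the closed ball with center $\gamma$ and radius $r$. For $k=0,1,2$, let
$$S^{(k)}(\beta,t)=n^{-1}\sum_iY_i(t)x_i(t)^{\otimes k}e^{\beta^Tx_i(t)}.$$
The conditions of KSLL are as follows.

- **(C1)** $\int_0^1h_0(t)\,dt<\infty$.
- **(C2)** On a compact neighborhood $\mathcal B_0$ of $\beta_0$ there are nonrandom functions $s^{(k)}$ with $\sup_{\mathcal B_0\times[0,1]}\|S^{(k)}-s^{(k)}\|=o_p(1)$ for $k=0,1,2$.
- **(C3)** The $s^{(k)}$ are bounded, and continuous in $\beta$ uniformly in $t$. The function $s^{(0)}$ is bounded away from zero and has gradient $s^{(1)}$ and Hessian $s^{(2)}$.
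- **(C4)** On $\mathcal B_0$, the eigenvalues of $\Sigma(\beta)=\int_0^1\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}h_0\,dt$ lie between $C_1^{-1}$ and $C_1$.
- **(C5)** The vectors $U_i=\int_0^1\{x_i-(s^{(1)}/s^{(0)})(\beta_0,t)\}\,dM_i$ satisfy $\mathbb E(U_{ij}^2U_{il}^2)<C_2$ for all $i,j,l$.
- **(C6)** With $a_n=\min_{j\in\mathcal A}|\beta_{0j}|$ and $b_n=\max_{j\in\mathcal A}|\beta_{0j}|$, we have $\lambda_n\to\infty$, $\xi_n\to\infty$, and each of the following tends to zero:
$$\frac{p_n^4}{n},\qquad \frac{\xi_nb_n}{\sqrt n},\qquad \frac{p_n}{na_n^2},\qquad \frac{\lambda_nb_n^3\sqrt{q_n}}{\sqrt n},\qquad \frac{\lambda_n\sqrt{q_n}}{a_n^3\sqrt n}.$$

The bounds in these conditions and the radius of the neighborhood are understood not to depend on $n$. In particular, $\mathcal B_0\supset B(\beta_0,2\rho)$ for a fixed $\rho>0$. Our proof does not use (C5). Write $\Sigma=\Sigma(\beta_0)$.

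**Theorem 2.1 (Oracle properties).** *Let (C1)–(C6) hold. There is a constant $K_*$, depending only on the constants in (C1)–(C4), with the following property. If*
$$\lambda_n\ge K_*\ln p_n\quad\text{for all large }n,\tag{1}$$
*then $\hat\beta$ exists with probability tending to one, and*

*(a) $P(\hat\beta_{\mathcal A^c}=0)\to1$;*

*(b) $\sqrt n\,\mathbf b_n^T\Sigma_{\mathcal{AA}}^{1/2}(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{D}N(0,1)$ for any nonrandom unit vectors $\mathbf b_n\in\mathbb R^{q_n}$.*

**Remark 2.1.** Theorem 2.1 of KSLL is false as printed, and the statement above corrects it in two respects.

First, their part (b) has the exponent $-1/2$ and allows $\|\mathbf b_n\|\le1$, hence $\mathbf b_n=0$. These are misprints: their Lemma A.5(b) has the normalization used here.

Second, their statement assumes no lower bound on $\lambda_n$ beyond divergence. Their Lemma A.4, however, needs a sequence $\delta_n\to\infty$ with $p_n\delta_n^2/\lambda_n\to0$, that is, $p_n=o(\lambda_n)$. This implies (1), so Theorem 2.1 includes every case covered by their argument. For bounded $p_n$, condition (1) is automatic.

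### 2.3. Size of the tuning parameter

Condition (1) cannot be removed, and its order cannot be lowered.

**Theorem 2.2.** *There is a sequence of models satisfying (C1)–(C6), with $\lambda_n=(\ln p_n)/9$, for which $P(\lim_k\hat\beta^{(k)}_{\mathcal A^c}=0)\to0$.*

KSLL recommend $\lambda_n=\ln n$ in practice. For this choice their argument requires $p_n=o(\ln n)$, while (1) allows $p_n$ to grow like a power of $n$.

## 3. Discussion

The simplification comes from comparing each iterate with one point chosen in advance. The quadratic penalty then absorbs the cross term in every coordinate, so the null and nonnull coordinates need no separate convergence arguments. The proof also gives a computational guarantee: with probability tending to one,
$$\|\hat\beta^{(k)}-\hat\beta\|\le2^{-k}\|\hat\beta^{(0)}-\hat\beta\|\quad\text{for all }k.$$
Lemma A.1 holds for any twice continuously differentiable convex loss. To treat another such model, only the two likelihood lemmas need to be replaced.

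## A. Supplementary Material

### A.1. Proof of Theorem 2.1

We use three lemmas. The first is deterministic and is the only one that involves the iteration.

Write $p=p_n$, $q=q_n$, $\mu=\lambda_n/n$, $L=-l_n/n$, $H=\nabla^2L$ and $Z=-\sqrt n\,\nabla L(\beta_0)$. Let $\bar x(\beta,t)$ and $V(\beta,t)$ be the mean and covariance of the $x_i(t)$ under the weights $\pi_i=Y_ie^{\beta^Tx_i}/(nS^{(0)})$. Then
$$Z=n^{-1/2}\sum_i\int_0^1\{x_i-\bar x(\beta_0,t)\}\,dN_i,\qquad H(\beta)=n^{-1}\int_0^1V(\beta,t)\,d\bar N\succeq0 .$$
If $H\succeq cI$ on $B(\gamma,r)$, integration along a segment gives
$$h^T\{\nabla L(\gamma+h)-\nabla L(\gamma)\}\ge c\|h\|\min(\|h\|,r)\quad\text{for all }h.\tag{A.1}$$

**Lemma A.1 (Contraction).** *Let $c,r>0$. Suppose that $H\succeq cI$ on $B(\beta^\circ,r)$, and that $\beta^\circ$ and $z=\nabla L(\beta^\circ)$ satisfy*
$$\beta_j^\circ=0\quad(j>q),\qquad |\beta^\circ_j|\ge2r\ \text{ and }\ z_j=-\mu/\beta_j^\circ\quad(j\le q).$$
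*Suppose also that*
$$\frac{\mu}{r^2}\le\frac c4,\qquad \max_{j>q}z_j^2\le c\mu.\tag{A.2}$$
*Then $\|g(\beta)-\beta^\circ\|\le\frac12\|\beta-\beta^\circ\|$ for every $\beta\in B(\beta^\circ,r)$.*

**Proof.** Put $\theta=g(\beta)$, $h=\theta-\beta^\circ$ and $d=\beta-\beta^\circ$. If $\beta_j\neq0$, then $\nabla_jL(\theta)=-\mu\theta_j/\beta_j^2$. Completing the square gives
$$h_j\{\nabla_jL(\theta)-z_j\}=-\mu\Big(\frac{h_j}{\beta_j}\Big)^2-w_j\frac{h_j}{\beta_j}\le\frac{w_j^2}{4\mu},\qquad w_j=\frac{\mu\beta_j^\circ}{\beta_j}+z_j\beta_j .$$
For $j>q$ we have $w_j=z_jd_j$. For $j\le q$ we have $w_j=-\mu d_j(1/\beta_j+1/\beta_j^\circ)$, so $|w_j|\le2\mu|d_j|/r$. In both cases (A.2) gives $w_j^2/(4\mu)\le cd_j^2/4$. If $\beta_j=0$, then $j>q$ and $h_j=0$, so that coordinate contributes nothing.

Summing over $j$ and using (A.1), we get
$$\|h\|\min(\|h\|,r)\le\|d\|^2/4<r^2.$$
Hence $\|h\|<r$, and then $\|h\|\le\|d\|/2$. $\square$

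The next two lemmas assume only (C1)–(C4) and $p^4/n\to0$. They use three textbook facts.

- **(F1)** If $\phi_i$ are complex predictable processes with $\sum_i\int_0^1|e^{\phi_i}-1|\,d\Lambda_i<\infty$, then $\exp\{\sum_i\int_0^t\phi_i\,dN_i-\sum_i\int_0^t(e^{\phi_i}-1)\,d\Lambda_i\}$ is a local martingale. It is the stochastic exponential of $\sum_i\int(e^{\phi_i}-1)\,dM_i$ (Jacod and Shiryaev, 2003, Theorem I.4.61).
- **(F2)** For bounded real predictable $\phi$, $\mathbb E(\int\phi\,d\bar M)^2=\mathbb E\int\phi^2\,d\bar\Lambda$ (Andersen et al., 1993, Chapter II).
- **(F3)** If changing any one of $n$ independent arguments changes a function by at most $\delta$, its variance is at most $n\delta^2/4$. This is a form of the Efron–Stein inequality (Boucheron et al., 2013, Corollary 3.2).

From now on $n$ is large, and "w.h.p." means with probability tending to one. The letter $K$ denotes a constant that may change between occurrences and depends only on the constants in (C1)–(C4).

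By (C2) there are numbers $\epsilon_n\to0$ for which the predictable indicator
$$\chi(t)=1\Big\{\max_k\sup_{\beta\in\mathcal B_0}\|S^{(k)}(\beta,t)-s^{(k)}(\beta,t)\|\le\epsilon_n\Big\}$$
is identically one w.h.p. Call this event $G$. When $\chi(t)=1$, $\beta\in B(\beta_0,\rho)$ and $\|u\|\le1$, condition (C3) gives
$$\sum_i\pi_i(\beta,t)e^{\rho|u^Tx_i(t)|}\le\frac{S^{(0)}(\beta+\rho u,t)+S^{(0)}(\beta-\rho u,t)}{S^{(0)}(\beta,t)}\le K.\tag{A.3}$$
At such points, therefore, $\|\bar x\|$ and $\|V\|$ are at most a constant $K_0$.

Below, an omitted argument $\beta$ is $\beta_0$, and integrals are over $[0,1]$. Since $d\Lambda_i=n\pi_iS^{(0)}h_0\,dt$, integrating (A.3) gives
$$n^{-1}\sum_i\int\chi\,e^{\rho|u^Tx_i|}\,d\Lambda_i\le K .\tag{A.4}$$
Both (A.3) and (A.4) remain true with $x_i-\bar x$ in place of $x_i$. Finally, by (C1)–(C3), the matrix
$$\Gamma=n^{-1}\sum_i\int\chi\,(x_i-\bar x)^{\otimes2}\,d\Lambda_i=\int\chi\,VS^{(0)}h_0\,dt$$
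satisfies $\|\Gamma\|\le K$ and $\|\Gamma-\Sigma\|=o_p(1)$.

**Lemma A.2 (The score).** *We have $\|Z\|=O_p(\sqrt p)$. For nonrandom vectors $u,u_1,\dots,u_p$, which may depend on $n$:*

*(a) if $\|u\|=1$, then $u^TZ/(u^T\Sigma u)^{1/2}\xrightarrow{D}N(0,1)$;*

*(b) if all $\|u_j\|\le1$, then $\max_j|u_j^TZ|\le K\sqrt{\ln(2p)}+O_p(1)$.*

**Proof.** For $\|u\|\le1$ and complex $\zeta$ with $|\zeta|\le\rho\sqrt n/2$, put
$$f_i=n^{-1/2}\chi\,u^T(x_i-\bar x),\qquad W_u=\sum_i\int f_i\,dN_i,\qquad \Psi=\sum_i\int(e^{\zeta f_i}-1)\,d\Lambda_i .$$
On $G$, $W_u=u^TZ$. Since $\sum_if_i\,d\Lambda_i=0$ and $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$, the bound (A.4) gives
$$|\Psi-\zeta^2u^T\Gamma u/2|\le K|\zeta|^3/\sqrt n,\qquad |\Psi|\le K|\zeta|^2 .$$
The second bound also holds when the integrals stop at any $t\le1$. By (F1), $e^{\zeta W_u-\Psi}$ is the terminal value of a local martingale starting at one.

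For fixed imaginary $\zeta$ this local martingale is bounded, so $\mathbb Ee^{\zeta W_u-\Psi}=1$. Also $\Psi-\zeta^2u^T\Sigma u/2$ is bounded and tends to zero in probability. Thus $\mathbb Ee^{\zeta W_u}-e^{\zeta^2u^T\Sigma u/2}\to0$, which with (C4) proves (a).

For real $\zeta$ the local martingale is positive, hence a supermartingale, so $\mathbb Ee^{\zeta W_u}\le e^{K\zeta^2}$. Taking $\zeta=\pm1$ gives $\mathbb EW_u^2\le K$, and summing over coordinate vectors gives $\|Z\|=O_p(\sqrt p)$. Taking $\zeta=\sqrt{\ln(2p)}$ gives
$$\mathbb E\exp\big(\zeta\max_j|W_{u_j}|\big)\le2p\,e^{K\zeta^2}=e^{(K+1)\zeta^2},$$
and Markov's inequality proves (b). $\square$

**Lemma A.3 (Linearization of the gradient).** *Let $c=1/(2C_1)$. There are a constant $\rho'>0$ and nonrandom symmetric matrices $J=J_n$ with $\|J-\Sigma\|\to0$ such that:*

*(a) w.h.p., $H\succeq cI$ on $B(\beta_0,\rho')$;*

*(b) if $R_n=O_p(\sqrt{p/n})$, then uniformly over $\beta\in B(\beta_0,R_n)$,*
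$$\big\|\sqrt n\,\nabla L(\beta)+Z-\sqrt n\,J(\beta-\beta_0)\big\|=o_p(1).$$

**Proof.** For unit vectors $u,v$, the derivative of $u^TV(\beta,t)u$ in the direction $v$ is $\sum_i\pi_i\{u^T(x_i-\bar x)\}^2v^T(x_i-\bar x)$. By (A.3) and $\bar N(1)\le n$, it follows that $H$ is $K$-Lipschitz on $B(\beta_0,\rho)$ when $G$ occurs. On $G$ we also have $H(\beta_0)-\Gamma=n^{-1}\int\chi V\,d\bar M$, and by (F2) the right side has expected squared Frobenius norm at most $Kp/n$. Hence, w.h.p. and uniformly on $B(\beta_0,\rho)$,
$$\|H(\beta)-\Gamma\|\le K\|\beta-\beta_0\|+O_p(\sqrt{p/n}).\tag{A.5}$$
Since $\|\Gamma-\Sigma\|=o_p(1)$, this proves (a).

For (b) it suffices to find a nonrandom symmetric $J$ with
$$\|\Gamma-J\|=o_p(p^{-1/2}).\tag{A.6}$$
Indeed, (A.6) forces $\|J-\Sigma\|\to0$. With (A.5) it gives $\|H-J\|=o_p(p^{-1/2})$ uniformly on $B(\beta_0,R_n)$, and integrating from $\beta_0$ to $\beta$ gives (b).

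Condition (C2) supplies no rate, so we obtain (A.6) from independence. Put $\tau=\ln^4n$ and
$$F(u)=\inf_m\frac1n\sum_i\min\Big\{\tau,\int(u^Tx_i-m)^2\,d\Lambda_i\Big\},$$
where $m$ ranges over the continuous functions from $[0,1]$ to $[-K_0,K_0]$. This class is separable, so $F(u)$ is measurable. Changing one observation changes $F(u)$ by at most $\tau/n$. By (F3), $\operatorname{Var}F(u)\le\tau^2/(4n)$.

The truncation at $\tau$ is inactive w.h.p. To see this, note that $2^{-N_i}e^{\Lambda_i/2}$ is a positive local martingale by (F1). Thus $\mathbb Ee^{\Lambda_i(1)/2}\le2$, and $\max_i\Lambda_i(1)\le3\ln n$ w.h.p. Separating the cases $\rho|y|\le2\ln n$ and $\rho|y|>2\ln n$ shows that
$$(y-m)^2\le K(\ln^2n+n^{-1}e^{\rho|y|})\qquad(|m|\le K_0).$$
By (A.4), w.h.p. all the integrals in $F(u)$ are therefore at most $K\ln^3n<\tau$, for all $\|u\|\le1$ and all $m$. When this and $G$ occur,
$$F(u)=u^T\Gamma u+\inf_m\int(u^T\bar x-m)^2S^{(0)}h_0\,dt=u^T\Gamma u,$$
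because $|u^T\bar x|\le K_0$ and continuous functions are dense in $L^2$.

With $e_j$ the coordinate vectors, define
$$\tilde\Gamma_{jk}=F\{(e_j+e_k)/2\}-F\{(e_j-e_k)/2\},\qquad J=\mathbb E\tilde\Gamma .$$
These matrices are symmetric since $F$ is even, and $\tilde\Gamma=\Gamma$ w.h.p. Summing the variances of the entries gives $\mathbb E\|\tilde\Gamma-J\|^2\le p^2\tau^2/n=o(1/p)$. This proves (A.6). $\square$

**Proof of Theorem 2.1.** Work on the event in Lemma A.3(a), and put $r=\min(a_n,\rho')/3$. Since $\max(1,a_n^{-1})\le\max(b_n^3,a_n^{-3})$, condition (C6) gives
$$\sqrt{p/n}=o(r),\qquad \eta:=\frac{\lambda_n\sqrt q}{r\sqrt n}\to0,\qquad \frac\mu{r^2}=\frac{\eta^2}{q\lambda_n}\to0 .\tag{A.7}$$

*Step 1: the starting point.* Let $h=\hat\beta^{(0)}-\beta_0$. The ridge equation gives
$$h^T\nabla L(\hat\beta^{(0)})=-(\xi_n/n)h^T(\beta_0+h)\le(\xi_n/n)\|\beta_0\|\,\|h\|.$$
By (A.1), Lemma A.2 and (C6),
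$$c\min(\|h\|,r)\le\|Z\|/\sqrt n+\xi_nb_n\sqrt q/n=O_p(\sqrt{p/n}).$$
Hence $\|\hat\beta^{(0)}-\beta_0\|=O_p(\sqrt{p/n})=o_p(r)$.

*Step 2: the target.* Let $\beta^\circ$ be a measurable minimizer of
$$L(\beta)+\mu\sum_{j\le q}\ln|\beta_j|$$
over the compact convex set $\{\beta\in B(\beta_0,r):\beta_{\mathcal A^c}=0\}$. On this set $|\beta_j|\ge2r$ for $j\le q$.

Now let $h=\beta^\circ-\beta_0$. Moving from $\beta^\circ$ towards $\beta_0$ cannot decrease the criterion, so
$$h^T\nabla L(\beta^\circ)\le-\mu\sum_{j\le q}h_j/\beta_j^\circ\le\eta\|h\|/\sqrt n .$$
By (A.1), $c\|h\|\le(\|Z\|+\eta)/\sqrt n=O_p(\sqrt{p/n})=o_p(r)$. The constraint $\|h\|\le r$ is thus inactive w.h.p., and $z=\nabla L(\beta^\circ)$ then satisfies $z_j=-\mu/\beta_j^\circ$ for $j\le q$. In particular, $\sqrt n\|z_{\mathcal A}\|\le\eta\to0$.

The two blocks of Lemma A.3(b) now give
$$\sqrt n(\beta^\circ_{\mathcal A}-\beta_{0\mathcal A})=J_{\mathcal{AA}}^{-1}Z_{\mathcal A}+o_p(1),\qquad
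\sqrt n\,z_{\mathcal A^c}=J_{\mathcal A^c\mathcal A}J_{\mathcal{AA}}^{-1}Z_{\mathcal A}-Z_{\mathcal A^c}+o_p(1),\tag{A.8}$$
with remainders measured in the Euclidean norm.

*Step 3: conclusion.* Apart from the remainder, each coordinate of $\sqrt n\,z_{\mathcal A^c}$ in (A.8) is a nonrandom linear form in $Z$ of norm at most $K$. By Lemma A.2(b),
$$n\max_{j>q}z_j^2\le K_1\ln p+O_p(1),$$
where $K_1$ depends only on the constants in (C1)–(C4). Take $K_*=2K_1/c$. By (1) and $\lambda_n\to\infty$, the right side is at most $c\lambda_n$ w.h.p. Together with (A.7), this verifies (A.2).

By Steps 1 and 2, $\hat\beta^{(0)}\in B(\beta^\circ,r)\subset B(\beta_0,\rho')$ w.h.p. Lemma A.1 and induction give
$$\|\hat\beta^{(k)}-\beta^\circ\|\le2^{-k}\|\hat\beta^{(0)}-\beta^\circ\|\quad\text{for all }k.$$
So w.h.p. $\hat\beta$ exists and equals $\beta^\circ$, which proves (a).

By (A.8), the statistic in (b) is $u^TZ+o_p(1)$, where $u_{\mathcal A}=J_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AA}}^{1/2}\mathbf b_n$ and $u_{\mathcal A^c}=0$. Condition (C4) and $\|J-\Sigma\|\to0$ give $u^T\Sigma u\to1$. Lemma A.2(a), applied to $u/\|u\|$, proves (b). $\square$

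### A.2. Proof of Theorem 2.2

Let the $p$ covariates be independent symmetric signs, constant in time. Take $\beta_0=(1,0,\dots,0)^T$, $h_0=1$, censoring at time one, $\mathcal B_0=B(\beta_0,1)$ and $s^{(k)}=\mathbb ES^{(k)}$. With $X$ a symmetric sign,
$$s^{(0)}(\beta,t)=\mathbb E\exp(\beta_1X-te^{X})\prod_{j\ge2}\cosh\beta_j .$$
This is bounded above and away from zero, uniformly in $p$. Under the corresponding tilted law the covariates remain independent, their variances are bounded away from zero, and their mean vector has norm at most $\sqrt2$. Also $|U_{ij}|\le2(1+e)$. Thus (C1) and (C3)–(C5) hold with constants independent of $p$. The matrix $\Sigma$ is diagonal, and for $j\ge2$,
$$\Sigma_{jj}=\sigma^2:=1-(e^{-e}+e^{-1/e})/2\in(1/2,1).$$

First fix $p\ge2$ and $\lambda=(\ln p)/9$, take $\xi_n=\ln n$, and let $n\to\infty$. Condition (C2) holds by the Glivenko–Cantelli theorem, so Lemmas A.2 and A.3 and Step 1 apply.

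If $\hat\beta_1^{(k-1)}\ge1/2$, the first-order conditions give $h^T\nabla L(\hat\beta^{(k)})\le4\mu\|h\|$ for $h=\hat\beta^{(k)}-\beta_0$. By (A.1),
$$c\min(\|h\|,\rho')\le\|Z\|/\sqrt n+4\mu .$$
Induction on $k$ then gives $\sup_k\|\hat\beta^{(k)}-\beta_0\|=O_p(n^{-1/2})$.

For $j\ge2$ put $y_k=\sqrt n\,\hat\beta_j^{(k)}$. The first-order conditions and Lemma A.3(b) give
$$\sigma^2y_0=Z_j+o_p(1),\qquad(\sigma^2+\lambda/y_{k-1}^2)\,y_k=Z_j+o_p(1),$$
uniformly in $j$ and in those $k$ with $y_{k-1}\ne0$. W.h.p. all these remainders are smaller than $\sqrt\lambda$ in absolute value. On that event, $|Z_j|>3\sqrt\lambda$ implies by induction that $|y_k|\ge\sqrt\lambda$ for every $k$.

By Lemma A.2(a), $Z_2,\dots,Z_p$ are asymptotically independent $N(0,\sigma^2)$ variables. Therefore
$$\limsup_{n\to\infty}P\big(\lim_k\hat\beta^{(k)}_{\mathcal A^c}=0\big)\le P\big\{|N(0,\sigma^2)|\le\sqrt{\ln p}\big\}^{p-1}.$$
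The right side tends to zero as $p\to\infty$, because $2\sigma^2>1$.

Finally, let $p=p_n\to\infty$ slowly enough that (C2) still holds, $p_n^4/n\to0$, and the probability on the left tends to zero. Since $q_n=a_n=b_n=1$ and $\lambda_n=(\ln p_n)/9\to\infty$, condition (C6) holds as well. $\square$
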